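# Finding the Value Symmetries of Partially Observable Stochastic Domains in Quasipolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang and Kim proved that finding the automorphisms of a POMDP or POSG is graph isomorphism (GI) complete. Automorphisms must permute the hidden states, so they can miss relabelings of agents, actions and observations that preserve the value of every joint policy. We call all such relabelings *value symmetries*.

For models given by explicit rational tables, with a finite horizon in unary or a discounted infinite horizon, we show that finding the full group of value symmetries reduces in deterministic polynomial time to string isomorphism (SI). It therefore takes quasipolynomial time. The problem is GI-hard, and it is equivalent to SI when the input prescribes a group of admissible relabelings. Whether it reduces to GI for unbounded horizons remains open. We also show that rewriting a model so that its value symmetries become automorphisms can require superpolynomially many states.

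*Key words:* POMDP, POSG, Symmetry, String Isomorphism, Weighted Automata

## 1. Introduction

Partially observable Markov decision processes (POMDPs) and partially observable stochastic games (POSGs) describe agents who act without seeing the state of their environment. Planning in these models is expensive. A symmetry saves work, because one evaluation of a policy then serves for all of its images.

Kang and Kim [13] define an automorphism as a permutation of agents, states, actions and observations that preserves the model tables. Their main result, Theorem 5 of [13], is that finding the automorphisms is GI-complete. It extends a theorem of Narayanamurthy and Ravindran [22] on MDPs. Analogous results hold for normal-form games [6, 27] and for structural symmetries in classical planning [26]. By Babai's algorithm [1], all these groups can be computed in quasipolynomial time.

The game-theoretic consequences in [13] rest on one identity: relabeling a joint policy preserves its payoffs. This identity does not mention hidden states, and it can hold when no permutation of the states explains it. We ask for the group of *all* relabelings that satisfy it.

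The closest notion that we know is the expected return symmetry of Muglich et al. [21]. They go beyond automorphisms by asking that the returns of optimal policies be preserved, and they search for such maps by learning. For exact computation, one could try every relabeling, or expand the game into a payoff table and apply the methods of Tewolde et al. [27]. The first approach is exponential in the number of labels, and the second is at least exponential in the horizon.

In this paper, we consider models given by explicit rational tables, with a horizon that is either written in unary or infinite and discounted. Let $N$ be the input size. Our main result (Theorem 3) is a deterministic polynomial-time reduction from finding all value symmetries to string isomorphism, the problem that Babai's algorithm solves. This gives time $\exp(O(\log^3N))$. If a group of admissible relabelings is part of the input, the two problems are equivalent. For unrestricted relabelings we prove GI-hardness, but we prove GI-completeness only for fixed finite horizons of at least two.

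The reduction cannot be obtained by first rewriting the model and then applying the encoding of [13], since the rewritten model may need $N^{\Omega(\log\log N)}$ states (Theorem 1). Instead, we follow the linear action of the symmetries on a small space of functions of the history. The main technical step (Theorem 2) computes the stabilizer of a vector in any rational representation of a permutation group with two calls to string isomorphism. Its proof uses the classification of finite simple groups.

Several ingredients are borrowed. We use the sequence form [30], the linear algebra of weighted automata [24, 29], and the layer-by-layer strategy of Luks [18]. Replacing a subspace by its orthogonal projector is a known device in code equivalence [3]. Luks and Miyazaki [20] find vector stabilizers over finite fields for groups with restricted composition factors, whereas we work over $\mathbb Q$ with arbitrary groups. Our polynomial bounds rely on character estimates of Larsen and Shalev [17] and of Guralnick, Larsen and Tiep [7, 8].

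## 2. Formal Models: POMDPs and POSGs

A POSG is a tuple $M=\langle I,S,b_0,\{A_i\},\{Z_i\},T,O,\{R_i\}\rangle$. Here $I$ and $S$ are the finite sets of agents and states, and $b_0$ is the initial distribution. Agent $i$ has finite action and observation sets $A_i$ and $Z_i$. We put $\vec A=\prod_iA_i$ and $\vec Z=\prod_iZ_i$.

When $\vec a$ is played in state $s$, agent $i$ earns $R_i(s,\vec a)$. The next state is $s'$ with probability $T(s,\vec a,s')$, and then $\vec z$ is observed with probability $O(s',\vec a,\vec z)$. A POMDP is a POSG with one agent.

A local policy maps an agent's own history of actions and observations to a distribution on its actions. The value of a joint policy $\vec\pi$ for agent $i$ is

$$u_i(\vec\pi)=\mathbb E\Big[\sum_{0\le t<H}\gamma^tR_i(s_t,\vec a_t)\Big],\qquad s_0\sim b_0 .$$

Throughout, all tables are listed in full, with rational entries in binary. The discount factor $\gamma\in(0,1]$ is rational. The horizon $H$ is a positive integer in unary, or $H=\infty$ and $\gamma<1$.

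## 3. Algebraic Methods

This section collects the known results that we use. All algorithms are deterministic, and $\le_p$ denotes polynomial-time Turing reducibility.

### 3.1. Algorithms for Groups

Permutation groups are given by generators. The following can be done in polynomial time [15, 25]:

- computing orders, pointwise stabilizers and derived subgroups, and testing membership constructively;
- computing a chief series, and the simple factors of its nonabelian chief factors;
- computing the stabilizer of an object whose orbit has polynomial size, under an efficiently computable action.

The primitive central idempotents of a semisimple $\mathbb Q$-algebra can also be found in polynomial time [5].

We write SI for the following problem: given $G\le\mathrm{Sym}(\Omega)$ and a coloring of $\Omega$, find the color-preserving subgroup. It is polynomially equivalent to the decision form of string isomorphism [19]. Likewise, GI is equivalent to finding the automorphism group of a graph.

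SI is solvable in time $\exp(O(\log^3|\Omega|))$ [1, 10]. The preprint [9, Theorem 1.3] improves this to $\exp(O(\log^2|\Omega|))$. Still smaller bounds have been announced for graphs (arXiv:2612.35979 and arXiv:2612.39483), but we do not use them.

**Fact 1** (Kantor's Replacement Theorem [14]). *A simple group $L\le\mathrm{Sym}(m)$ of order at least $m^8$ is alternating or classical, and its natural action can be constructed in polynomial time. This is the action on $k$ points for $\mathrm{Alt}(k)$, and on the 1-spaces of the natural module for a classical group.*

A symplectic group in characteristic 2 may also be viewed as an odd-dimensional orthogonal group. Its singular 1-spaces are then a copy of the symplectic 1-spaces, so either view suffices below.

### 3.2. Representations

We use the Skolem–Noether and double centralizer theorems. We also use the Clifford correspondence [11, Theorem 6.11]. Let $\theta$ be an irreducible character of a normal subgroup of $K$, with stabilizer $K'$ in $K$. Then every irreducible character of $K'$ lying over $\theta$ induces irreducibly to $K$.

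**Fact 2** ([16]). *There is an absolute $\varepsilon>0$ such that every nontrivial projective complex representation of a simple group of Lie type over $\mathbb F_q$ has degree at least $q^{\varepsilon}$. For a classical group with natural module of dimension $r$, the degree is at least $q^{\varepsilon r}$.*

**Fact 3** ([17, Theorem 2.2]; see also [28]). *There is an absolute $C$ with the following property. Let $\lambda$ be a partition of $k$ with Frobenius coordinates $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$. Then the irreducible $\mathrm{Sym}(k)$-module $S^\lambda$ satisfies*

$$\frac{(k-1)!}{\prod_i a_i!\,b_i!}\le(\dim S^\lambda)^C .$$

Let $\Gamma$ be $\mathrm{SL}_r(q)$, $\mathrm{SU}_r(q)$, $\mathrm{Sp}_r(q)$ or $\Omega^\pm_r(q)$, with $r\ge10$. Let $\tau$ be its permutation character on the vectors of the natural module. The papers [7, 8] attach to $\Gamma$ one or two reducible Weil characters $\omega$, each satisfying $\omega\bar\omega\in\{\tau,\tau^2\}$. The *level* of an irreducible character $\chi$ is the least $\ell$ such that $\chi$ occurs in a product of $\ell$ of them.

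**Fact 4** ([7, Theorem 1.2] and [8, Theorems 3.5–3.7], in the arXiv numbering). *Let $\chi$ have level $\ell$. For $\mathrm{SL}$ and $\mathrm{SU}$ we have $\chi(1)\ge q^{\ell(r-\ell)}/(2q+2)$, and $\chi(1)>\frac23q^{r^2/4-3}$ if $\ell\ge r/2$. For the other groups and $k\ge1$, we have $\ell\le3(k-1)$ whenever $\chi(1)$ is less than*

- $q^{k(r-k-1)/2}((q-1)/2)^k$, *for $\mathrm{Sp}$ with $q$ odd;*
- $q^{k(r-2k-1)}((q-1)^2/2)^k$, *for $\mathrm{Sp}$ with $q$ even;*
- $q^{k(r-2k-2)}(q-1)^k$, *for $\Omega$.*

In all cases it follows that, for $r$ larger than an absolute constant and $1\le k\le r/10$,

$$\chi(1)<q^{rk/4}\quad\Longrightarrow\quad \ell\le3k. \tag{1}$$

## 4. Value Symmetries in POMDPs and POSGs

### 4.1. Definition of Value Symmetries

A *relabeling* $\phi$ consists of a permutation of $I$ together with bijections $A_i\to A_{\phi(i)}$ and $Z_i\to Z_{\phi(i)}$. The relabelings form a group $\mathrm{Rel}(M)$. It is a direct product of wreath products, and generators for it are easily written down. It acts on joint policies by renaming agents, actions and observations, in the same way at every history.

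**Definition 1.** *A relabeling $\phi$ is a* value symmetry *of $M$, for the given $H$ and $\gamma$, if*

$$u_{\phi(i)}(\phi(\vec\pi))=u_i(\vec\pi)\qquad\text{for all } i \text{ and }\vec\pi. \tag{2}$$

An *automorphism* is a relabeling together with a permutation of $S$ such that the two jointly preserve $T$, $O$, the rewards and $b_0$. We include $b_0$ as the graph encoding of [13] does.

For an example, take the tiger domain described in [13] with $H=\infty$. Put $\Phi(s_{\rm LEFT})=1$ and $\Phi(s_{\rm RIGHT})=-1$. Add the shaping term $\gamma\sum_{s'}T(s,a,s')\Phi(s')-\Phi(s)$ of [23] to each reward. The added terms telescope to zero in expectation, so exchanging left and right remains a value symmetry.

However, every automorphism fixes the listening action, which is the only action that leaves the state unchanged. Its reward now distinguishes the two states. An automorphism therefore fixes both states, and hence both doors and both observations.

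### 4.2. Properties of Value Symmetries

**Proposition 1.** *The value symmetries form a group that contains the relabeling of every automorphism. They map Nash equilibria to Nash equilibria.*

*Proof.* Condition (2) is closed under composition. An automorphism maps trajectories bijectively to trajectories, preserving probabilities and rewards, which gives (2). Finally, $\phi$ maps the deviations of $i$ from $\vec\pi$ bijectively to the deviations of $\phi(i)$ from $\phi(\vec\pi)$, and (2) preserves their payoffs. This is the argument of [13, Proposition 1]. □

In the tiger example, undoing the shaping restores the automorphism. In general no repair of polynomial size exists. The next result is in the spirit of lower bounds for symmetric extended formulations [12].

**Theorem 1.** *There are finite-horizon POMDPs $M$ of arbitrarily large size $N$ with the following property. Let $M'$ be a POMDP with the same actions and observations that gives every policy the same value. If every value symmetry of $M$ extends to an automorphism of $M'$, then $M'$ has $N^{\Omega(\log\log N)}$ states.*

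*Proof.* Let $k$ be large and let $t=\lceil\log_2k\rceil$. Take the rational Clifford algebra with anticommuting generators $e_1,\dots,e_k$, where $e_i^2=1$. Declare its $2^k$ monomials orthonormal.

The elements $(e_i-e_j)(e_{i'}-e_{j'})/2$, with $i\ne j$ and $i'\ne j'$, generate Schur's double cover $L$ of $\mathrm{Alt}(k)$. The kernel of the cover is $\{\pm1\}$. Left multiplication by $L$ is orthogonal, and each lift of a double transposition squares to $-1$.

The action set is $A=\{1,\dots,t\}\times L$, and there is one observation. Define

$$f\big((1,g_1)\cdots(t,g_t)(1,h_1)\cdots(t,h_t)\big)=\prod_{i=1}^t\langle g_i,h_i\rangle ,$$

and let $f=0$ on the other words of length $2t$. This function is computed by $2t$ linear steps that start from the scalar 1. The first $t$ steps tensor with the $g_i$, and the last $t$ contract with the $h_i$. An action with the wrong index applies the zero map. Each layer has dimension at most $2^{kt}$, and each matrix has absolute column sums at most $2^k$.

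Use two states, signed $+$ and $-$, for each coordinate of each layer, and start in the $+$ state of the first layer. A matrix entry $x$ gives a transition of probability $2^{-k}|x|$, which flips the sign if $x<0$. The remaining probability goes to a sink. The two states of the last layer pay their sign, and all other rewards are zero.

With $H=2t+1$ and $\gamma=1$, the value of an action sequence is $2^{-2kt}f$, evaluated on its first $2t$ actions. This model has $\log N=\Theta(k\log k)$. The group $G=L^t$ acts on $A$ by left multiplication, and it acts by value symmetries.

Now consider $M'$, with state set $S'$. For $x\in A^t$, let $p_s(x)$ be the probability of state $s$ after $x$, and let $r(x)$ be the expected reward collected during $x$. By hypothesis, $G$ permutes the functions $p_s$ and fixes $r$. For any fixed continuation, the total value, as a function of $x$, is a linear combination of $r$ and the $p_s$.

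Choose the continuation with all $h_i=1$. The resulting function is nonzero, and the central subgroup $\{\pm1\}^t$ acts on it by the product character. So some $p_s$ has a nonzero component in that eigenspace. Its stabilizer $K\le G$ has index at most $|S'|$ and contains no central element with exactly one entry $-1$.

Let $\bar K\le\mathrm{Alt}(k)^t$ be the image of $K$, acting on $t$ blocks of $k$ points. It contains no double transposition supported in one block, since the square of a lift would be such a central element. Two 3-cycles with distinct but overlapping supports generate $\mathrm{Alt}(4)$ or $\mathrm{Alt}(5)$. Hence the supports of the 3-cycles in $\bar K$ are equal or disjoint. Choose one point from each support, and let $K_0\le\bar K$ stabilize the chosen set. Then $[\bar K:K_0]\le2^{kt}$, and $K_0$ contains no 3-cycle.

We finish with Bochert's argument [4, Section 3.3]. Let $B$ be a smallest set whose pointwise stabilizer in $K_0$ is trivial, and suppose $|B|>kt/2$. The complement of $B$ is then too small to have this property, so some $g\ne1$ is supported in $B$. Pick a point $x$ moved by $g$. Some $h\ne1$ fixes $B\setminus\{x\}$ pointwise, and it must move $x$. The supports of $g$ and $h$ meet only in $x$, so their commutator is a 3-cycle, a contradiction.

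Therefore $|K_0|\le k^{kt/2}$, and

$$|S'|\ge\frac{(k!/2)^t}{2^{kt}\,k^{kt/2}}=2^{\Omega(k\log^2k)}=N^{\Omega(\log\log N)}.\qquad\square$$

## 5. Discovery of Value Symmetries

We pass through an intermediate problem, VSTAB. Its input is a group $G\le\mathrm{Sym}(m)$, a representation $\rho:G\to\mathrm{GL}_n(\mathbb Q)$ given on the generators, and a vector $v\in\mathbb Q^n$. Its output is the stabilizer $G_v$. Section 5.1 reduces symmetry discovery to VSTAB, and Section 5.2 reduces VSTAB to SI.

### 5.1. Automaton Encoding of a POSG

Given an alphabet $\Sigma$, a column $\beta\in\mathbb Q^D$, matrices $B_c$ for $c\in\Sigma$, and rows $\eta_i$ for $i\in I$, write

$$f_\ell(c_1\cdots c_\ell,i)=\eta_iB_{c_\ell}\cdots B_{c_1}\beta. \tag{3}$$

**Lemma 1.** *From $M$, $H$ and $\gamma$ one can construct such data in polynomial time, together with an action of $\mathrm{Rel}(M)$ on $\Sigma$, so that the following holds. A relabeling is a value symmetry if and only if it preserves $f_H$ when $H$ is finite, or all of $f_0,\dots,f_{2D-1}$ when $H=\infty$.*

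*Proof.* Let $I'$ be the set of agents with at least two actions, so that $2^{|I'|}\le|\vec A|$. Put $A_i^*=A_i\cup\{*\}$ for $i\in I'$, and $A_i^*=A_i$ otherwise. The symbol $*$ means "play uniformly at random".

A *script* for agent $i$ is a word $(a_0,z_1)\cdots(a_{\ell-1},z_\ell)$ over $A_i^*\times Z_i$. The agent follows instruction $a_t$ at time $t$ if its observations so far have been $z_1,\dots,z_t$. After a mismatch, or after the script ends, it always plays uniformly. Joint scripts are words over $\Sigma=\prod_i(A_i^*\times Z_i)$, and $|\Sigma|\le|\vec A|^2|\vec Z|$. Relabelings act on them letter by letter.

Use one coordinate for each pair $(s,J)$ with $s\in S$ and $J\subseteq I'$. After $t$ letters, it holds $\gamma^t$ times the probability that the state is $s$ and that $J$ is the set of agents in $I'$ without a mismatch. One further coordinate per agent holds its expected discounted reward so far. Each letter $c$ updates these $D=|S|2^{|I'|}+|I|$ coordinates linearly. This defines $\beta$ and $B_c$.

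The row $\eta_i$ reads the reward coordinate of $i$. If $H=\infty$, it also adds each coordinate $(s,J)$ times the value for $i$ of uniform play from $s$. These values solve a rational linear system. Thus (3) is the value of the joint script, where $\ell=H$ if $H$ is finite.

We next show that scripts suffice to test (2). The $\ell$-step *plan* of a local policy $\pi$ is the function

$$p(a_0,z_1,\dots,a_{\ell-1},z_\ell)=\prod_{t<\ell}\pi(a_t\mid a_0,z_1,\dots,z_t).$$

We claim that every plan is an affine combination of plans of scripts. This is clear for $\ell=0$. Let $p^\circ$ be the uniform $(\ell-1)$-step plan, which is the plan of a script. Let $P_{a,z}(p')$ be the plan that plays $a$ and then follows $p'$ if $z$ is observed, and $p^\circ$ otherwise. The map $P_{a,z}$ is affine and takes script plans to script plans. If $p_{a,z}$ is the plan of $\pi$ after $(a,z)$, then for any fixed $z^\circ$,

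$$p=\sum_a\pi(a)\Big(\sum_zP_{a,z}(p_{a,z})-(|Z_i|-1)P_{a,z^\circ}(p^\circ)\Big).$$

The claim follows by induction.

For finite $H$, both sides of (2) are multilinear in the $H$-step plans, so scripts of length $H$ suffice. For $H=\infty$, the same argument covers policies that are uniform after $\ell$ steps. Truncating a policy in this way commutes with relabeling and changes its value by $O(\gamma^\ell)$. So (2) holds if and only if every $f_\ell$ is preserved.

Finally, the difference between (3) and its relabeled version has the same form in dimension $2D$. The span of the vectors reachable in that representation stops growing after fewer than $2D$ letters. Hence lengths below $2D$ suffice. □

The table of $f_\ell$ can be exponentially large. The next lemma avoids writing it down.

**Lemma 2.** *Let a permutation group $G$ act on $\Sigma$ and $I$, and let $\ell$ be given in unary. The subgroup preserving $f_\ell$ can be found in polynomial time with $\ell+1$ calls to VSTAB.*

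*Proof.* Write $f=f_\ell$. For $0\le t\le\ell$ and a suffix $y=(c_{t+1}\cdots c_\ell,i)$, define $f_y(x)=f(xy)$ for $x\in\Sigma^t$. Let $W_t\subseteq\mathbb Q^{\Sigma^t}$ be the span of these functions.

The function $f_y$ depends linearly on the row $r_y=\eta_iB_{c_\ell}\cdots B_{c_{t+1}}$, so $\dim W_t\le D$. Since $f_y(xc)=f_{cy}(x)$, we have

$$W_t\subseteq W_{t-1}\otimes\mathbb Q^\Sigma,\qquad f\in W_\ell\otimes\mathbb Q^I .$$

If $g$ preserves $f$, then $gf_y=f_{gy}$. So $g$ preserves every $W_t$.

Let $G_t$ be the subgroup preserving $W_0,\dots,W_t$, so that $G_0=G$. The group $G_{t-1}$ acts on $W_{t-1}\otimes\mathbb Q^\Sigma$ and preserves the standard inner product of functions. Therefore $G_t$ is the stabilizer, under conjugation, of the orthogonal projector from this space onto $W_t$. This is an instance of VSTAB of dimension at most $(D|\Sigma|)^2$. A last call finds the stabilizer of $f\in W_\ell\otimes\mathbb Q^I$ in $G_\ell$.

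It remains to construct these instances. Working from right to left, keep at most $D$ suffixes at each position whose rows span all the $r_y$. For every $g\in G$,

$$\langle gf_y,f_{y'}\rangle=(r_y\otimes r_{y'})\Big(\sum_{c\in\Sigma}B_{g^{-1}c}\otimes B_c\Big)^t(\beta\otimes\beta).$$

Moreover, $\langle f_y\otimes\delta_c,f_{y'}\rangle=\langle f_y,f_{cy'}\rangle$, where $\delta_c$ is the indicator of $c$. By linear algebra, these inner products yield a basis of each $W_t$ among the $f_y$. They also yield the projectors, the coordinates of $f$, and the matrices of the group generators. All are computed directly from the input matrices, so their bit lengths are polynomial. □

### 5.2. String Encoding of a Vector

We will look for small invariant sets of *operators* and color each operator $x$ by $\langle xv,v\rangle$. The first lemma supplies the bounds needed for simple groups.

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $L\le\mathrm{Sym}(m)$ be a nonabelian simple group with an irreducible projective complex representation $U$ of degree $d\ge2$. Then $|\mathrm{Out}(L)|\le d^c$. Given $L$ and $d$, one can list subgroups of index at most $d^c$, in time polynomial in $m$ and $d$, so that every irreducible constituent of $\mathrm{End}(U)$ has a nonzero vector fixed by a listed subgroup.*

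*Proof.* An alternating or sporadic group has $|\mathrm{Out}(L)|\le4$. A group of Lie type has $|\mathrm{Out}(L)|\le q^{O(1)}$, so Fact 2 gives the first claim.

We describe candidate subgroups, and discard at the end those of index above $d^c$. The trivial subgroup is always a candidate. By Fact 2, it suffices unless $L$ is alternating of large degree or classical of large dimension.

If $|L|<m^8$, we also list all subgroups generated by two elements. For $L\cong\mathrm{Alt}(k)$ these include one of index $k$, which provides the natural action. If $|L|\ge m^8$, we obtain the natural action from Fact 1.

*Alternating groups.* For each composition $\mu$ of $k$ whose multinomial coefficient is at most $d^c$, list $\prod_i\mathrm{Alt}(\mu_i)$.

At most $x^3$ compositions have multinomial coefficient at most $x$, for $x\ge1$. Indeed, a first part smaller than $k$ contributes a binomial factor $b\ge2$, and each $b$ arises from at most two such parts. The bound follows by induction, because $1+2\sum_{b\ge2}(x/b)^3\le x^3$ for $x\ge2$. The same recursion enumerates the compositions.

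A constituent of $\mathrm{End}(U)$ lies in some $S^\lambda$ of dimension at most $2d^2$. Build $\lambda$ by adding a row of length $a_1+1$, a column of length $b_1$, a row of length $a_2+1$, and so on. Let $\mu$ consist of the nonzero lengths. By Pieri's rules, the Young subgroup of $\mu$ preserves a line in $S^\lambda$. So $P=\prod_i\mathrm{Alt}(\mu_i)$ fixes a nonzero vector. If $S^\lambda$ splits over $\mathrm{Alt}(k)$, then $P$ fixes a nonzero vector in both halves, since a transposition normalizing $P$ exchanges them.

By Fact 3, the multinomial coefficient $x$ of $\mu$ is at most $k(2d^2)^C$. Also $k-1\le d^2$, since $\mathrm{End}(U)$ is a nontrivial module. If $\mu$ has $h$ parts, then $2^{h-1}\le x$. Hence $[L:P]\le2^hx=d^{O(1)}$.

*Classical groups.* Let the natural module have dimension $r$. Since $|L|\le q^{O(r^2)}$, the trivial subgroup suffices if $d\ge q^{r^2/100}$. Assume that $d$ is smaller.

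We first check that $U$ lifts to one of the groups $\Gamma$ in Fact 4. For large $r$, the only other possibility is a representation of $\mathrm{Spin}_r(q)$, with $q$ odd, in which the nontrivial element $z$ of the kernel of $\mathrm{Spin}\to\Omega$ acts as $-1$. Let $\delta(r)$ be the least degree of such a representation, over all types of form.

The unipotent radical $Q\cong\mathbb F_q^{r-2}$ of the stabilizer of a singular point acts nontrivially in such a representation. A nontrivial character of $Q$ corresponds to a nonzero vector, whose orbit under $\Omega_{r-2}(q)$ has length at least $q^{r-4}$. This vector lies in a nondegenerate plane. It is therefore fixed by a subgroup $\mathrm{Spin}_{r-4}(q)$ containing $z$, which acts on the corresponding weight space. Hence $\delta(r)\ge q^{r-4}\delta(r-4)$. Iterating gives

$$\delta(r)\ge q^{(r/2)\lfloor r/8\rfloor}>d .$$

So $U$ affords an irreducible character $\chi$ of $\Gamma$. Put $k=\lfloor4\log_qd/r\rfloor+1$ and $j=6k$. Then $k\le r/25+1$, and $q^{rj}=d^{O(1)}$ by Fact 2. By (1), every constituent of $\chi\bar\chi$ occurs in $\tau^j$. It therefore has a nonzero vector fixed by the pointwise stabilizer of some vectors $v_1,\dots,v_j$ of the natural module.

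This stabilizer contains a quasisimple subgroup $\Gamma_0$ of index $q^{O(rj)}=d^{O(1)}$ in $\Gamma$. For $\mathrm{SL}$, take the special linear group of a complement to the span of the $v_i$. Otherwise, enclose the $v_i$ in a nondegenerate subspace of dimension at most $2j$, and take the corresponding classical group of its orthogonal complement. In both cases the complement has dimension at least $r/3$.

Quasisimple groups are generated by two elements. So if $|L|<m^8$, the image of $\Gamma_0$ is already listed. Otherwise, let $Y$ be the domain of the natural action. For each $h$ with $|Y|^h\le d^c$ and each $h$-tuple in $Y$, list the derived subgroup of its stabilizer. For $c$ large enough, this includes the tuple of lines spanned by the nonzero $v_i$. The preimage of its stabilizer in $\Gamma$ has a derived subgroup that contains $\Gamma_0$ and fixes each $v_i$, as required. □

Now fix an instance of VSTAB, with $V=\mathbb Q^n$. For $K\le G$, let $\mathcal E(K)$ be the $\mathbb Q$-span of $\rho(K)$.

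We first bound the bit lengths, by a standard trace argument (compare [2]). The algebra $\mathcal E(G)$ has a basis $g_1,g_2,\dots$ consisting of products of at most $n^2$ generators. Its trace form is nondegenerate, so an element $x$ is determined by the numbers $\mathrm{tr}(xg_i)$. For $x\in\rho(G)$, these are integers in $[-n,n]$. For a central idempotent $x$ of any $\mathcal E(K)$, they lie in $[-n,n]\cap|K|^{-1}\mathbb Z$. All these matrices therefore have uniformly polynomial bit length, and $\rho$ can be evaluated in polynomial time.

We also fix a $G$-invariant rational inner product on $V$, obtained by averaging the standard one. Averaging takes polynomial time. On any $G$-module it is the projection onto the fixed vectors along the sum of the images of $g-1$, where $g$ runs over the generators.

**Definition 2.** *A* block *consists of a subgroup $K\le G$, a primitive central idempotent $e$ of $\mathcal E(K)$, and a chief series $1=K_0<\dots<K_s=K$, such that $K$ centralizes the center of every algebra $e\mathcal E(K_j)$.*

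**Lemma 4.** *One can find in polynomial time at most $n$ blocks, each with $[G:K]\le n$, such that the $G$-translates of the spaces $eV$ together span $V$.*

*Proof.* For each primitive central idempotent $e_0$ of $\mathcal E(G)$, start with $(K,e)=(G,e_0)$. The irreducible $K$-characters occurring in $eV\otimes\mathbb C$ form one Galois class. We maintain the invariant that they induce to irreducible characters of $G$ occurring in $e_0V\otimes\mathbb C$. In particular, $[G:K]\le n$.

Compute a chief series of $K$, and stop if it gives a block. Otherwise, the center of some $e\mathcal E(K_j)$ has a field component that $K$ does not fix pointwise. Let $e_1$ be the identity of this field, and let $K'<K$ be its pointwise stabilizer.

The embeddings of the field in $\mathbb C$ correspond to the irreducible $K_j$-characters $\theta$ occurring in $e_1V\otimes\mathbb C$. An embedding is injective, so $K'$ is the stabilizer of each such $\theta$. Thus $[K:K']\le n$, and $K'$ can be computed.

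Choose a primitive central idempotent $e'$ of $\mathcal E(K')$ with $e'e_1\ne0$. An irreducible $K'$-character occurring in $e'e_1V\otimes\mathbb C$ lies over some $\theta$ and under some $K$-character occurring in $eV\otimes\mathbb C$. By the Clifford correspondence, it induces to the latter. So $(K',e')$ satisfies the invariant. The index at least doubles, and the process stops within $\log_2n$ rounds.

At the end, let $\chi$ occur in $eV\otimes\mathbb C$. By Frobenius reciprocity, every irreducible $G$-submodule with character $\mathrm{Ind}_K^G\chi$ meets $eV\otimes\mathbb C$ nontrivially. The span of the translates of $eV$ is defined over $\mathbb Q$, so it contains $e_0V$. □

For a block, let $F$ be the center of the simple algebra $\mathcal A=e\mathcal E(K)$. This is a number field of degree at most $n$, and $eV$ is a vector space over it.

**Lemma 5.** *For each block one can construct in polynomial time a set of $n^{O(1)}$ operators that spans $\mathrm{End}_F(eV)$ over $\mathbb Q$ and is invariant under conjugation by $K$.*

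*Proof.* The center of $e\mathcal E(K_j)$ lies in $F$. So this algebra is simple, and $\mathcal B_j=F\cdot e\mathcal E(K_j)$ is central simple over $F$. Let $\mathcal C_j$ be the centralizer of $\mathcal B_{j-1}$ in $\mathcal B_j$. The double centralizer theorem gives

$$\mathcal B_j=\mathcal B_{j-1}\otimes_F\mathcal C_j,\qquad \mathcal A=\mathcal C_1\otimes_F\cdots\otimes_F\mathcal C_s .$$

Every factor is $K$-invariant. Write $\dim_F\mathcal C_j=d_j^2$, so that $\prod_jd_j\le n$. We will construct a $K$-invariant $F$-spanning set of $\mathcal C_j$ of size at most $d_j^{c'}$, where $c'$ is an absolute constant. If $d_j=1$, take $\{e\}$. Assume $d_j>1$.

Let $g\in K_j$. By Skolem–Noether, $e\rho(g)=b_gx_g$ with $b_g\in\mathcal B_{j-1}^\times$ and $x_g\in\mathcal C_j^\times$, uniquely up to scalars. This defines a $K$-equivariant homomorphism

$$E=K_j/K_{j-1}\longrightarrow\mathcal C_j^\times/F^\times,\qquad a\longmapsto F^\times x_a .$$

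The $x_a$ span $\mathcal C_j$, because the $e\rho(g)$ span $\mathcal B_j$ over $F$. So the homomorphism is nontrivial. As $E$ is a chief factor, it is injective.

*Case 1: $E$ is an elementary abelian $p$-group.* The $x_a$ commute up to scalars, so they are eigenvectors for conjugation by $E$. If $x_a$ and $x_b$ have the same eigencharacter, then $x_ax_b^{-1}$ is central, and so $a=b$. The $x_a$ thus form a basis, and $|E|=d_j^2$.

The element $x_a^p$ lies in $F$ and is fixed by $K$. Hence the $K$-orbit of $x_a$ meets each line $Fx_b$ in at most $p$ points. The union of these orbits has size at most $p|E|^2\le d_j^6$. To compute $x_a$, take a representative $g$ of $a$ and find a nonzero $x\in\mathcal C_j$ with $xy=(gyg^{-1})x$ for all $y\in\mathcal C_j$. This is a linear system.

*Case 2: $E=L_1\times\dots\times L_t$, with each $L_i$ nonabelian simple.* Extend scalars along an embedding $F\to\mathbb C$. The $x_a$ then give an irreducible projective representation of $E$. It lifts to the product of the universal covers of the $L_i$, and so it is a tensor product $U_1\otimes\dots\otimes U_t$.

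Consequently $\mathcal C_j=\mathcal D_1\otimes_F\dots\otimes_F\mathcal D_t$, where $\mathcal D_i$ is spanned by the $x_a$ with $a\in L_i$, and $\mathcal D_i\otimes_F\mathbb C=\mathrm{End}(U_i)$. We compute $\mathcal D_i$ as the subalgebra fixed by all the other simple factors. The group $K$ permutes the $\mathcal D_i$ transitively, so all $U_i$ have the same degree $d$, and $d^t=d_j$.

An element of $K$ that centralizes $L_1$ multiplies the $x_a$, for $a\in L_1$, by the values of a homomorphism $L_1\to F^\times$. This homomorphism is trivial. The normalizer $K^*$ of $L_1$ in $K$ therefore acts on $\mathcal D_1$ through a subgroup of $\mathrm{Aut}(L_1)$.

To apply Lemma 3 we need a permutation action of $L_1$. Write $L_1=\hat L/K_{j-1}$. In a point stabilizer chain of $\hat L$, take the first term $P$ with $PK_{j-1}\ne\hat L$. The cosets of $PK_{j-1}$ give a faithful action of $L_1$ on at most $m$ points.

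For each subgroup listed by Lemma 3, compute a basis of its fixed space in $\mathcal D_1$. The $K^*$-orbits of these basis elements span $\mathcal D_1$, because after extension to $\mathbb C$ their span contains every irreducible $L_1$-submodule. Each orbit has size at most $d^c|\mathrm{Out}(L_1)|\le d^{2c}$. Keep at most $d^2$ orbits that span over $F$, and call their union $X_1$.

Conjugating $X_1$ gives well-defined sets $X_i\subseteq\mathcal D_i$, which $K$ permutes. Since the $\mathcal D_i$ commute, the product set $X_1\cdots X_t$ is $K$-invariant. It spans $\mathcal C_j$ and has size at most $d_j^{2c+2}$. This completes Case 2.

Multiplying the sets obtained for all $j$ gives an invariant $F$-spanning set of $\mathcal A$ of size at most $\prod_jd_j^{c'}\le n^{c'}$. Let $\mathcal A'$ be the centralizer of $\mathcal A$ in $\mathrm{End}_{\mathbb Q}(eV)$. It contains $F$, is fixed pointwise by $K$, and satisfies $\mathcal A\mathcal A'=\mathrm{End}_F(eV)$. Multiplying by a $\mathbb Q$-basis of $\mathcal A'$ gives the required set.

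Each operator is a product of $O(\log n)$ nonidentity factors. Each factor comes from $e$ and elements of $\rho(G)$ through a bounded number of linear-algebra computations. All bit lengths are therefore polynomial. □

**Theorem 2.** *VSTAB can be solved in deterministic polynomial time with two calls to SI.*

*Proof.* Construct the blocks of Lemma 4 and the operators of Lemma 5. Extend each operator by zero on $(1-e)V$. Distinct rational isotypic components are orthogonal, so each $e$ is self-adjoint. The adjoint sends $\rho(g)$ to $\rho(g^{-1})$, and hence preserves $\mathcal A$ and $F$.

Let $\Omega$ be the set of all $G$-conjugates of these operators. It has polynomial size, because $[G:K]\le n$. Color $x\in\Omega$ by $\langle xv,v\rangle$. The first call to SI returns the color-preserving subgroup $G'$, and $G_v\le G'$.

Consider any $G$-conjugate $(K,e)$ of one of the blocks, and put $w=ev$. We claim that the $G'$-orbit of $w$ has size at most $2n^3$. We may assume $w\ne0$. For $g\in G'\cap K$, linearity gives

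$$\langle xgw,gw\rangle=\langle xw,w\rangle\qquad\text{for all }x\in\mathrm{End}_F(eV).$$

Let $x$ be the orthogonal projector onto the orthogonal complement of $Fw$ in $eV$. It is $F$-linear, since $F$ is closed under adjoints. The right side vanishes, so $gw\in Fw$.

Thus $G'\cap K$ acts on $w$ through a finite subgroup of $F^\times$. This subgroup is cyclic, and its order $\mu$ satisfies $\sqrt{\mu/2}\le\varphi(\mu)\le[F:\mathbb Q]\le n$, where $\varphi$ is Euler's function. Since $[G':G'\cap K]\le n$, the claim follows.

Let $\Delta$ be the set of $G$-conjugates of the block idempotents. Let $Y$ be the union of the $G'$-orbits of the vectors $ev$, for $e\in\Delta$. Both sets can be listed in polynomial time. The second call to SI finds the stabilizer in $G'$ of

$$\{(e,ev):e\in\Delta\}\subseteq\Delta\times Y .$$

An element $g$ preserves this set exactly when $e(v-g^{-1}v)=0$ for all $e\in\Delta$. These idempotents are orthogonal projectors whose images span $V$. So the condition is equivalent to $gv=v$.

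In both calls we append the original $m$ points, in a color of their own, so that the answers are subgroups of $G$. □

### 5.3. Computational Complexity

Let VSYMM be the problem of finding generators for the group of value symmetries, given $M$, $H$ and $\gamma$ as in Section 2. In RVSYMM, the input also contains generators of a group $G\le\mathrm{Rel}(M)$, and we seek the value symmetries that lie in $G$. We can now prove the main theorem.

**Theorem 3.** *For POSGs given by explicit rational tables, with a finite horizon in unary or a discounted infinite horizon,*

$$\mathrm{GI}\ \le_p\ \mathrm{VSYMM}\ \le_p\ \mathrm{RVSYMM}\ \equiv_p\ \mathrm{SI}.$$

*In particular, generators for the group of all value symmetries can be found in deterministic time $\exp(O(\log^3N))$. For each fixed finite $H\ge2$, VSYMM is GI-complete.*

*Proof.* Apply Lemma 1. Then apply Lemma 2 to $f_H$, or successively to $f_0,\dots,f_{2D-1}$, and answer each call to VSTAB by Theorem 2. This shows $\mathrm{RVSYMM}\le_p\mathrm{SI}$. Taking $G=\mathrm{Rel}(M)$ shows $\mathrm{VSYMM}\le_p\mathrm{RVSYMM}$. The running time follows from [1, 10].

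For $\mathrm{SI}\le_p\mathrm{RVSYMM}$, take one agent, one state and one observation. The actions are the points of $\Omega$, and the reward of an action is an integer naming its color. A color-preserving permutation is a value symmetry. The converse follows by considering the policies that repeat a single action.

For $\mathrm{GI}\le_p\mathrm{VSYMM}$, take one agent and one observation, and let the actions be the vertices of a graph. The first action $a$ pays nothing and is stored in the state. The second action $a'$ pays 1 if $a$ and $a'$ are adjacent and 0 otherwise, and it leads to a sink with no reward. For every $H\ge2$, the value symmetries are exactly the automorphisms of the graph.

Finally, let $H$ be fixed and finite. Then $f_H$ has polynomially many entries, and we encode it as a colored graph in the manner of [13]. Join each action and observation to its agent, and each letter of $\Sigma$ to the actions and observations it contains. For each entry $(c_1\cdots c_H,i)$, add a vertex colored by its value. Join it to $i$, and join it to each $c_t$ through a new vertex colored $t$. Different kinds of vertices receive different colors. By Lemma 1, the automorphisms of this graph correspond to the value symmetries. □

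Both hardness constructions use a single agent, which gives the following.

**Corollary 1.** *Theorem 3 also holds when the input is restricted to POMDPs.*

Since the reduction takes polynomial time, every improvement for SI carries over. In particular, the algorithm of the preprint [9] gives time $N^{O(\log N)}$.

## 6. Conclusion

For explicitly given rational POMDPs and POSGs, with a unary or discounted infinite horizon, the full group of value-preserving relabelings can be computed through a polynomial-time reduction to string isomorphism. This holds even when no equivalent model of polynomial size displays the group through permutations of its states.

We have not shown that VSYMM reduces to GI when the horizon is unbounded. Such a reduction would follow from $\mathrm{SI}\le_p\mathrm{GI}$, which to our knowledge is open. The exponents in our reduction are large, and we make no claim about practical speed. Value symmetries also refer to the given initial distribution. They preserve payoffs and equilibria, but they need not preserve the state-by-state dominance relation used for pruning in [13].

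## References

[1] Babai, L., 2016. Graph isomorphism in quasipolynomial time. In: Proceedings of STOC. arXiv:1512.03547.

[2] Babai, L., Beals, R., Rockmore, D., 1993. Deciding finiteness of matrix groups in deterministic polynomial time. In: Proceedings of ISSAC.

[3] Bardet, M., Otmani, A., Saeed-Taha, M., 2019. Permutation code equivalence is not harder than graph isomorphism when hulls are trivial. In: Proceedings of ISIT.

[4] Dixon, J. D., Mortimer, B., 1996. Permutation Groups. Springer.

[5] Friedl, K., Rónyai, L., 1985. Polynomial time solutions of some problems in computational algebra. In: Proceedings of STOC.

[6] Gabarró, J., García, A., Serna, M., 2011. The complexity of game isomorphism. Theoretical Computer Science 412.

[7] Guralnick, R. M., Larsen, M., Tiep, P. H., 2020. Character levels and character bounds. Forum of Mathematics, Pi 8. arXiv:1708.03844.

[8] Guralnick, R. M., Larsen, M., Tiep, P. H., 2024. Character levels and character bounds for finite classical groups. Inventiones Mathematicae 235. arXiv:1904.08070 (as Character levels and character bounds. II).

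[9] Hajiaghayi, M., JafariRaviz, M., 2026. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399.

[10] Helfgott, H. A., Bajpai, J., Dona, D., 2017. Graph isomorphisms in quasi-polynomial time. arXiv:1710.04574.

[11] Isaacs, I. M., 1976. Character Theory of Finite Groups. Academic Press.

[12] Kaibel, V., Pashkovich, K., Theis, D. O., 2012. Symmetry matters for sizes of extended formulations. SIAM Journal on Discrete Mathematics 26.

[13] Kang, B. K., Kim, K.-E., 2012. Exploiting symmetries for single- and multi-agent partially observable stochastic domains. Artificial Intelligence 182–183.

[14] Kantor, W. M., 1985. Sylow's theorem in polynomial time. Journal of Computer and System Sciences 30.

[15] Kantor, W. M., Luks, E. M., 1990. Computing in quotient groups. In: Proceedings of STOC.

[16] Landazuri, V., Seitz, G. M., 1974. On the minimal degrees of projective representations of the finite Chevalley groups. Journal of Algebra 32.

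[17] Larsen, M., Shalev, A., 2008. Characters of symmetric groups: sharp bounds and applications. Inventiones Mathematicae 174.

[18] Luks, E. M., 1982. Isomorphism of graphs of bounded valence can be tested in polynomial time. Journal of Computer and System Sciences 25.

[19] Luks, E. M., 1993. Permutation groups and polynomial-time computation. In: Groups and Computation, DIMACS Series 11.

[20] Luks, E. M., Miyazaki, T., 2011. Polynomial-time normalizers. Discrete Mathematics and Theoretical Computer Science 13 (4).

[21] Muglich, D., Forkel, J., van der Pol, E., Foerster, J., 2025. Expected return symmetries. In: Proceedings of ICLR. arXiv:2502.01711.

[22] Narayanamurthy, S. M., Ravindran, B., 2008. On the hardness of finding symmetries in Markov decision processes. In: Proceedings of ICML.

[23] Ng, A. Y., Harada, D., Russell, S., 1999. Policy invariance under reward transformations: theory and application to reward shaping. In: Proceedings of ICML.

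[24] Schützenberger, M. P., 1961. On the definition of a family of automata. Information and Control 4.

[25] Seress, Á., 2003. Permutation Group Algorithms. Cambridge University Press.

[26] Shleyfman, A., Jonsson, P., 2021. Computational complexity of computing symmetries in finite-domain planning. Journal of Artificial Intelligence Research 70.

[27] Tewolde, E., Zhang, B. H., Oesterheld, C., Sandholm, T., Conitzer, V., 2025. Computing game symmetries and equilibria that respect them. In: Proceedings of AAAI. arXiv:2501.08905.

[28] Teyssier, L., Thévenin, P., 2024. Characters of symmetric groups: sharp bounds on virtual degrees and the Witten zeta function. arXiv:2411.04347.

[29] Tzeng, W.-G., 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. SIAM Journal on Computing 21.

[30] von Stengel, B., 1996. Efficient computation of behavior strategies. Games and Economic Behavior 14.
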